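\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{discussion}[theorem]{Discussion}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\1}{\mathbf{1}}
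\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Isomorphism Theorems for Sublinear Expectations]{Isomorphism Theorems for Sublinear Expectations\\ on Path Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Up to isomorphism, there is only one atomless standard probability space. We show that \(G\)-expectation spaces behave in the opposite way: the abstract lattice of random variables, together with its sublinear expectation, remembers the Hamilton--Jacobi--Bellman equation that produced it. For uniformly elliptic volatility uncertainty, every isomorphism is a stochastic integral followed by a time change. It preserves the dimension and, up to congruence, the cone generated by the domain of uncertainty. For a residual class of domains, two spaces are isomorphic if and only if their domains are related by a projective map \(b \mapsto ZbZ^\top/\ell(b)\) with \(\ell\) affine. In particular, for \(d\geq 2\) there is a continuum of non-isomorphic \(d\)-dimensional \(G\)-expectation spaces, although each of them embeds into all the others. As an application to state-dependent equations, we give conditions under which the abstract space even determines the state process.

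\smallskip\noindent
\emph{Key words:} Sublinear expectation, \(G\)-Brownian motion, isomorphism, path space, relaxed control, time change

\smallskip\noindent
\emph{AMS 2020 Subject Classification:} Primary 60G65; 93E20. Secondary 46B42; 60G44; 52A20
\end{abstract}

\maketitle

\section{Introduction}

Let \(\Theta\) be a compact convex set of positive definite \(d \times d\) matrices, and consider the Hamilton--Jacobi--Bellman equation
\begin{align}\label{eq:HJB}
\partial_t u + G(\nabla^2 u) = 0, \qquad G(\Gamma) := \max_{b \in \Theta} \tfrac12 \tr [b\Gamma].
\end{align}
Its probabilistic counterpart is Peng's \(G\)-expectation (cf.~\cite{DHP,Peng}),
\[
\cE(\varphi) = \sup_{P \in \cP} E^P[\varphi],
\]
where \(\cP\) consists of the laws of continuous martingales whose instantaneous covariance stays in \(\Theta\). The natural domain of \(\cE\) is the Banach lattice \(\bL(\Theta)\), often denoted by \(L^1_G\), that is obtained by completing the bounded continuous path functionals in the norm \(\cE(|\cdot|)\). Criens and Kupper \cite{CK} proved, in a much wider setting, that expectations, control problems and semigroups determine one another. In their correspondence the paths, the time axis, the filtration and the coordinate process are given in advance. We ask how much of the equation is carried by the expectation itself, that is, by the abstract pair \((\bL(\Theta), \cE)\). If \(\Theta\) is a singleton, nothing is: the space is \(L^1([0,1])\) with the Lebesgue integral, whatever the dimension and the covariance (cf.~\cite{Rokhlin}). We will see that, as soon as the equation is nonlinear, it can typically be reconstructed.

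\smallskip
We now describe the \emph{main contributions}. From here on, \(\Theta\) and \(\Theta'\) have more than one element. An isomorphism is a linear bijection that preserves the order, the constants and the expectation. We call \(\Theta\) and \(\Theta'\) \emph{projectively congruent} if there is a bijection between them of the form
\begin{align}\label{eq:proj}
b \mapsto \frac{Z b Z^\top}{\ell(b)}, \qquad Z \text{ invertible}, \qquad \ell(b) = c + \tr[Mb] > 0 \text{ on } \Theta.
\end{align}
In terms of the equations, \eqref{eq:proj} is a linear substitution in the derivatives:
\[
p + G'(\Gamma) = 0 \quad \Longleftrightarrow \quad cp + G(Z^\top \Gamma Z + 2pM) = 0 .
\]
The \emph{horizon} of \(\Theta\) is the set of all \(b \in \Theta\) such that the ray \(\bR_+ b\) meets \(\Theta\) only in \(b\). Our main result, Theorem~\ref{theo:main}, states that if the horizon of \(\Theta\) affinely spans the linear hull of \(\Theta\), then, for every \(\Theta'\),
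\begin{align}\label{eq:main}
\bL(\Theta) \text{ and } \bL(\Theta') \text{ are isomorphic} \quad \Longleftrightarrow \quad \Theta \text{ and } \Theta' \text{ are projectively congruent}.
\end{align}
For \(d \geq 2\) the hypothesis holds for a residual class of sets \(\Theta\). The equivalence is also true whenever each of the two sets lies in a hyperplane that misses the origin, as is the case for correlation uncertainty. Without any hypothesis, the dimension and the congruence class of the cone \(\bR_+\Theta\) are invariants.

The proof has a measure-theoretic and a topological part. In the first part (Theorem~\ref{theo:structure}), we show that every isomorphism is induced by a path transformation \(X \mapsto Y\) of the form
\[
Y_{A_s} = \int_0^s Z_r \, dX_r
\]
for a random clock \(A\). No compatibility with the filtrations is assumed. This recovers the dimension, but not the shape of \(\Theta\), since \(Z\) might depend on the current volatility. In the second part (Theorem~\ref{theo:local}), we exploit that the weak topology of \(\cP\) does not see rapid oscillations of the volatility. We compute the upper semicontinuous envelopes of certain functionals on \(\cP\) that are insensitive to time changes. They reveal the directions in which a given covariance can be decomposed inside \(\Theta\), and a convexity argument turns this information into the map \eqref{eq:proj}.

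\smallskip
These results have several \emph{implications}. First, they settle the standard examples (Corollary~\ref{cor:examples}). All one-dimensional spaces are isomorphic. For \(d \geq 2\), the spaces associated with the Pucci operators are classified by the dimension and the ellipticity ratio. For two Brownian motions whose correlation is only known to lie in \([\varrho_-,\varrho_+]\), a complete invariant is \(\operatorname{artanh}\varrho_+ - \operatorname{artanh}\varrho_-\).

Second, none of these invariants can be detected by asking which distributions the space supports. Indeed, Theorem~\ref{theo:universal} shows that each \(\bL(\Theta)\) contains a copy of every other one.

Third, for state-dependent sets \(\Theta(x)\), the projective shape of \(\Theta(X_s)\) is preserved along the paths. If different states have different shapes, every isomorphism is a map between the state spaces combined with a time change (Theorem~\ref{theo:state}).

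\smallskip
We turn to \emph{related literature}. To the best of our knowledge, the isomorphism problem for sublinear expectation spaces has not been studied before. The closest results keep the state space and the time axis fixed. Besides \cite{CK}, these include the works \cite{PCP1,PCP2} of Park, Criens and Park on the recovery of families of laws from sublinear semigroups. It is also known that nonlinear expectations are sensitive to the order in which information arrives; see Hu and Li \cite{HuLi} for the asymmetry of independence, and \cite{BDM,Cohen} for expectations that are consistent with all filtrations. The idea that overlapping information forces a degenerate structure goes back to Gorman \cite{Gorman}, and Lemma~\ref{lem:overlap} is a Hilbert space statement in this spirit.

Our proofs borrow several techniques. The duality between bounded perturbations of a martingale measure and stochastic integrals is due to Jacod and Yor \cite{JY,Yor}. That the dimension is an invariant of a given filtration is the multiplicity theorem of Davis and Varaiya \cite{DV}. Symmetric \(G\)-martingales were represented as stochastic integrals in \cite{STZ,XZ}, and Song \cite{Song} used rapid oscillations to distinguish \(d\la X\ra\) from \(ds\). Relaxed control rules and the chattering lemma are taken from \cite{EKNJ,EKT}.

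\smallskip
Section~\ref{sec:iso} introduces the spaces and determines the form of their isomorphisms. Section~\ref{sec:local} derives a local invariant, which leads to the classification in Section~\ref{sec:class}. Section~\ref{sec:state} treats state-dependent equations, and Section~\ref{sec:related} puts the results in context and describes the cases that remain open. The appendix contains a lemma on projections.

\section{Sublinear expectation spaces and their isomorphisms}\label{sec:iso}

We first fix the setting and realize abstract isomorphisms as transformations of paths. We then show that embeddings always exist, whereas isomorphisms have a very special form.

\subsection{The path space}
We write \(\bS^d \supset \bS^d_+ \supset \bS^d_{++}\) for the symmetric, positive semidefinite and positive definite \(d\times d\) matrices. For a Polish space \(S\), the set \(\fP(S)\) of Borel probability measures carries the weak topology. Let \(\Omega := C(\bR_+;\bR^d)\), with coordinate process \(X\) and raw filtration \((\cF_s)\). Its usual augmentation under \(P\) is denoted by \((\cF^P_s)\). We work with the driftless, uniformly elliptic case of the control framework in \cite[Section~4]{CK}.

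\begin{condition}\label{cond}
The space \(\Lambda\) is compact and metrizable. The map \(\sigma \colon \bR^d \times \Lambda \to \bR^{d\times d}\) is bounded, continuous, and Lipschitz in the first variable uniformly in the second. Moreover, \(\sigma\sigma^\top \geq \delta \operatorname{id}\) for some \(\delta > 0\), and each of the sets
\[
\Theta(x) := \{\sigma\sigma^\top(x,\lambda) \colon \lambda \in \Lambda\}, \quad x \in \bR^d,
\]
is convex and has more than one element.
\end{condition}

This condition is in force throughout. Let \(\cP\) be the set of all \(P \in \fP(\Omega)\) under which \(X\) is a martingale with \(X_0 = 0\) and
\[
\la X \ra = \int_0^\cdot a_s \, ds, \qquad a_s \in \Theta(X_s) \quad (ds \otimes P)\text{-a.e.},
\]
and set \(\cE(\varphi) := \sup_{P \in \cP}E^P[\varphi]\). We speak of a \emph{constant domain} if \(\Theta(x) \equiv \Theta\). Every compact convex set \(\Theta \subset \bS^d_{++}\) with more than one element is a constant domain, with \(\Lambda = \Theta\) and \(\sigma(x,\lambda) = \lambda^{1/2}\).

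A \emph{relaxed control rule} is the law of a pair \((X, m_s(d\lambda)\,ds)\), with \(m_s \in \fP(\Lambda)\), such that \(X\) starts at zero, is a continuous martingale in the filtration of the pair, and satisfies \(a_s = \int \sigma\sigma^\top(X_s,\lambda)\, m_s(d\lambda)\). The second component carries the vague topology. A rule is \emph{strict} if \(m_s\) is a.e.\ a Dirac measure. We use two known facts.
\begin{enumerate}
\item[(R1)] The relaxed control rules form a compact convex set, and \(\cP\) is the set of their \(X\)-marginals; see \cite[Lemmas~2.20 and 4.7]{CK}. In particular, \(\cP\) is compact and convex. By measurable selection, every \(P \in \cP\) is the marginal of a strict rule.
\item[(R2)] The strict rules are dense in the relaxed control rules; see \cite{EKNJ,EKT}.
\end{enumerate}

The capacity of a Borel set \(B\) is \(\sup_{P \in \cP}P(B)\), and a property holds quasi-surely (q.s.) if it holds \(P\)-a.s.\ for all \(P \in \cP\). A map from \(\Omega\) to a Polish space is \emph{quasi-continuous} if there are open sets of arbitrarily small capacity on whose complements it is continuous. Let \(\bL = \bL(\Theta)\) be the completion of \(C_b(\Omega;\bR)\) under \(\cE(|\cdot|)\). By \cite{DHP}, it consists of the q.s.\ equivalence classes of quasi-continuous functions that are uniformly integrable over \(\cP\). For \(\varphi \in \bL\), the map \(P \mapsto E^P[\varphi]\) is continuous on \(\cP\). By tightness, the bounded Lipschitz functions of finitely many coordinates at dyadic times are dense in \(\bL\).

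Primed symbols always refer to a second set of data satisfying Condition~\ref{cond}, in dimension~\(d'\).

\subsection{Embeddings and isomorphisms}

\begin{definition}
An \emph{embedding} is a linear map \(T \colon \bL' \to \bL\) such that
\[
T1 = 1, \qquad T|\varphi| = |T\varphi|, \qquad \cE(T\varphi) = \cE'(\varphi) \qquad \text{for all } \varphi \in \bL'.
\]
A surjective embedding is called an \emph{isomorphism}.

A \emph{measurable isomorphism} is a map \(\Phi \colon \Omega \to \Omega'\), measurable for the completion of each \(P \in \cP\) and with \(\Phi_*\cP \subset \cP'\), for which there is a map \(\Psi \colon \Omega' \to \Omega\) with the corresponding properties such that q.s.\ \(\Psi \circ \Phi = \operatorname{id}\) and \(\Phi \circ \Psi = \operatorname{id}\).
\end{definition}

Here \(\Phi_*P := P \circ \Phi^{-1}\). Embeddings are isometries, and for a measurable isomorphism \(\Phi_* \colon \cP \to \cP'\) is a bijection. Neither notion refers to time or to a filtration.

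\begin{lemma}\label{lem:point}
The isomorphisms are precisely the maps \(T\varphi = \varphi \circ \Phi\), where \(\Phi\) is a measurable isomorphism such that \(\Phi\) and \(\Psi\) are quasi-continuous. In this case, \(\Phi_* \colon \cP \to \cP'\) is a homeomorphism.
\end{lemma}

\begin{proof}
If \(\Phi\) is quasi-continuous, then \(\varphi \circ \Phi \in \bL\) for all \(\varphi \in C_b(\Omega';\bR)\), and hence \(\Phi_*\) is continuous on \(\cP\). This gives the last claim and shows that the stated maps are isomorphisms.

Conversely, let \(T\) be an isomorphism. It commutes with all expressions built from constants and linear and lattice operations. By the lattice version of the Stone--Weierstrass theorem and truncation,
\[
T g(\varphi_1,\dots,\varphi_n) = g(T\varphi_1,\dots,T\varphi_n) \quad \text{for all Lipschitz functions } g.
\]
Let \(Y_t\) be a quasi-continuous version of \(TX'_t\), and let \(\Phi^n\) be the linear interpolation of \(Y\) along the grid \(2^{-n}\mathbb{N}_0\). The variable \(\sup_{t \leq k}|\Phi^{n+1}_t - \Phi^n_t|\) is a Lipschitz function of finitely many \(Y_t\). Its expectation can thus be computed on \(\Omega'\), and it is at most \(C_k 2^{-n/4}\), because \(\cE'(|X'_t - X'_s|^4) \leq C|t-s|^2\). By the Borel--Cantelli argument, \(\Phi^n\) converges uniformly outside open sets of arbitrarily small capacity. The limit \(\Phi\) is quasi-continuous, and \(T\varphi = \varphi \circ \Phi\) for bounded Lipschitz functions \(\varphi\) of finitely many dyadic coordinates.

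The compact convex sets \(\Phi_*\cP\) and \(\cP'\) have the same support function on these \(\varphi\), and hence, by tightness, on \(C_b(\Omega';\bR)\). So they coincide; this is the duality argument behind \cite[Theorem~2.12]{CK}. By density, \(T\varphi = \varphi\circ\Phi\) on \(\bL'\). In the same way, \(T^{-1}\) is induced by a map \(\Psi\). Applying \(TT^{-1}\) and \(T^{-1}T\) to the coordinates shows that \(\Phi\) and \(\Psi\) are q.s.\ inverse to each other.
\end{proof}

The same Borel--Cantelli argument, applied to sums of squared increments, shows the known fact that \(\la X\ra\) has a version that is quasi-continuous with values in \(C(\bR_+;\bS^d)\). The next result explains why surjectivity has to be used in any proof of rigidity.

\begin{theorem}\label{theo:universal}
Let \(\Theta\) be a constant domain, let \(S\) be Polish, and let \(\cQ \subset \fP(S)\) be nonempty, convex and compact. Then the completion of \(C_b(S;\bR)\) under \(\sup_{Q \in \cQ}E^Q[|\cdot|]\), with the expectation \(\sup_{Q\in\cQ}E^Q\), embeds into \(\bL(\Theta)\).
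\end{theorem}

\begin{proof}
Choose \(M \in \bS^d\) such that the interval \(J := \{\tr[Mb] \colon b \in \Theta\}\) is not a point. Then \(\eta := \tr[M\la X\ra_1]\) lies q.s.\ in \(J\). Let \(\rho\) be the time at which \(\la X^1\ra - \la X^1\ra_1\) reaches one, and put \(\zeta := X^1_\rho - X^1_1\). Both \(\eta\) and \(\zeta\) are quasi-continuous. Under every \(P \in \cP\), the variable \(\zeta\) is standard normal and independent of \(\eta\).

By the Hahn--Mazurkiewicz theorem, there is a continuous surjection \(\kappa \colon J \to \cQ\). By the simultaneous Skorokhod representation of Blackwell and Dubins \cite{BD}, there is a Borel map \(F \colon J \times \bR \to S\) such that \(F(x,\cdot)\) transports the standard normal law \(\mathsf{N}\) to \(\kappa(x)\) and depends continuously on \(x\) in \(\mathsf{N}\)-probability. The law of \(F(\eta,\zeta)\) under \(P\) is \(E^P[\kappa(\eta)] \in \cQ\), and every element of \(\cQ\) is obtained from a constant volatility.

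For \(\varphi \in C_b(S;\bR)\), the map \(x \mapsto \varphi(F(x,\cdot))\) is continuous from \(J\) to \(L^1(\mathsf{N})\). It can therefore be approximated in \(L^1(\mathsf N)\), uniformly in \(x\), by bounded continuous functions on \(J \times \bR\). Hence \(T\varphi := \varphi(F(\eta,\zeta))\) belongs to \(\bL\), and \(T\) extends to an embedding.
\end{proof}

\subsection{The structure of measurable isomorphisms}
Given a measurable isomorphism \(\Phi\), we write \(Y := \Phi(X)\) and \(\cG_t := \sigma(Y_v, v \leq t)\), and we denote the density of \(\la Y\ra\) by \(a'\).

\begin{theorem}\label{theo:structure}
Let \(\Phi\) be a measurable isomorphism. Then \(d = d'\). For every \(P \in \cP\), there are an \((\cF^P_s)\)-adapted process \(A\) and a predictable process \(Z\) of invertible matrices with the following properties:
\begin{enumerate}
\item[\textup{(i)}] The paths of \(A\) are increasing homeomorphisms of \(\bR_+\), and both \(A\) and \(\tau := A^{-1}\) are locally absolutely continuous.
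\item[\textup{(ii)}] \(P\)-a.s., \(Y_{A_s} = \int_0^s Z_r\,dX_r\) for all \(s \geq 0\).
\end{enumerate}
The pair \((A,Z)\) is unique up to null sets. Moreover, \(\cG^P_t = \cF^P_{\tau_t}\) for all \(t \geq 0\), and
\begin{align}\label{eq:bracket}
\dot A_s \, a'_{A_s} = Z_s a_s Z_s^\top \quad (ds\otimes P)\text{-a.e.}
\end{align}
\end{theorem}

\begin{proof}
\emph{Step 1: \(X\) and \(Y\) have the same stochastic integrals.} Fix \(Q \in \cP\). Let \(\mathsf{S}_X\) be the linear span of the variables \(h\,(X^i_s - X^i_r)\) with \(r < s\) and \(h\) bounded and \(\cF_r\)-measurable. Its closure \(I_X\) in \(L^2(Q)\) is the space of integrals \(\int_0^\infty H\,dX\) with square integrable predictable \(H\). Define \(\mathsf{S}_Y\) and \(I_Y\) in the same way from \(Y\) and \((\cG_t)\).

Let \(|N| \leq 1\) and \(E^Q[N] = 0\), and put \(R := (1+N)Q\). Since quadratic variations are preserved under an absolutely continuous change of measure, \(R \in \cP\) if and only if \(N\) annihilates \(\mathsf S_X\). Likewise, \(\Phi_*R \in \cP'\) if and only if \(N\) annihilates \(\mathsf S_Y\). These two conditions are equivalent, because \(\Psi_*\Phi_*R = R\). By the Hahn--Banach theorem, \(\mathsf S_X\) and \(\mathsf S_Y\) have the same closure in \(L^1(Q)\).

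We pass to \(L^2\) as in \cite{Yor}. Let \(\xi \in \mathsf S_Y\) be the \(L^1\)-limit of \(\xi_n \in \mathsf S_X\), and let \(M\) and \(M^n\) be the \((\cF^Q_s)\)-martingales closed by these variables. By Doob's inequality, \(M^n \to M\) uniformly in probability. Hence \(M\) is continuous, \(M_0 = 0\), and \(\la M - M^n\ra_\infty \to 0\) in probability. In the Kunita--Watanabe decomposition of \(M\), the part orthogonal to \(X\) has a bracket that is dominated by \(\la M - M^n\ra\), so it vanishes. Thus \(\xi \in I_X\). By symmetry,
\begin{align}\label{eq:I}
I_X = I_Y =: I(Q) \quad \text{for every } Q \in \cP.
\end{align}

\emph{Step 2: Each \(\cG_t\) belongs to a stopping time.} Fix \(P \in \cP\). For \(r \in \bQ_+\) and \(\lambda\) in a countable dense subset of \(\Lambda\), let \(P^{r,\lambda} \in \cP\) be the law that agrees with \(P\) on \(\cF_r\) and afterwards follows \(dX = \sigma(X,\lambda)\,dW\). Let \(Q \in \cP\) be a mixture of \(P\) and all \(P^{r,\lambda}\) with positive weights. We use the notation of Appendix~\ref{app} under \(Q\). In particular, \(U(\cB \mid \cA)\) is the event on which \(\cA\) does not determine \(\cB\), and \(\Pi\) is the orthogonal projection onto \(I(Q)\).

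We first claim that
\begin{align}\label{eq:germ}
P\big(U(\cF_{r+} \mid \cF_r)\big) = 1, \quad r \in \bQ_+.
\end{align}
The entrywise upper right derivative of \(\la X\ra\) at \(r\) has an \(\cF_{r+}\)-measurable version. Outside the event in \eqref{eq:germ}, it therefore agrees \(Q\)-a.s.\ with an \(\cF_r\)-measurable matrix \(\zeta\). Under \(P^{r,\lambda} \ll Q\), it equals \(\sigma\sigma^\top(X_r,\lambda)\). As \(P^{r,\lambda} = P\) on \(\cF_r\), it follows that \(P\)-a.s.\ \(\Theta(X_r) = \{\zeta\}\) outside this event. Since \(\Theta(X_r)\) is never a singleton, \eqref{eq:germ} holds.

Cutting stochastic integrals at a deterministic time shows that every \(\cF_s\) splits \(I_X\) and every \(\cG_t\) splits \(I_Y\). By \eqref{eq:I}, Lemma~\ref{lem:overlap} applies. For \(t \in \bQ_+\) and rational \(r < s\), it provides a random variable \(\gamma\) such that
\[
\Pi N = \gamma N \quad \text{on } B := U(\cF_r \mid \cG_t) \cap U(\cG_t \mid \cF_s)
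\]
for all \(N \in L^2(\cF_s) \cap \cF_r^\perp\). For \(N = X^1_v - X^1_r\) with rational \(v \in (r,s]\), we have \(\Pi N = N\). Since \(X^1\) has no intervals of constancy, \(\gamma = 1\) on \(B\). On the other hand, every \(N \in L^2(\cF_{r+})\cap\cF_r^\perp\) is orthogonal to \(I_X\), so it must vanish on \(B\). By (U2) and \eqref{eq:germ}, this gives \(P(B) = 0\).

Now define the \(\cG_t\)-measurable time
\[
\tau_t := \inf\{ r \in \bQ_+ \colon \omega \in U(\cF_r \mid \cG_t)\} \in [0,\infty], \quad t \in \bQ_+,
\]
which is a.s.\ nondecreasing in \(t\) by (U1). For rational \(s\), the event \(\{s < \tau_t\}\) is disjoint from \(U(\cF_s \mid \cG_t)\). We have just shown that \(\{\tau_t < s\}\) is \(P\)-a.s.\ disjoint from \(U(\cG_t \mid \cF_s)\). By (U1), up to \(P\)-null sets,
\[
C \cap \{s < \tau_t\} \in \cG_t \ \text{ for } C \in \cF_s, \qquad C \cap \{\tau_t < s\} \in \cF_s \ \text{ for } C \in \cG_t .
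\]
From now on we work under \(P\). The second relation shows that \(\tau_t\) is an \((\cF^P_s)\)-stopping time with \(\cG_t \subset \cF^P_{\tau_t}\). The first shows that the value at \(\tau_t\) of a continuous uniformly integrable martingale starting at zero is \(\cG_t\)-measurable. By optional sampling,
\begin{align}\label{eq:stop}
E^P\Big[\int_0^\infty H\,dX \,\Big|\, \cG_t\Big] = \int_0^{\tau_t}H\,dX
\end{align}
for all square integrable predictable \(H\).

\emph{Step 3: The time change.} By \eqref{eq:I}, for \(u \in \bQ_+\) we have \(Y_u = \int_0^\infty Z^{(u)}dX\) with a \(d'\times d\) matrix process \(Z^{(u)}\). By \eqref{eq:stop},
\begin{align}\label{eq:Y}
Y_t = \int_0^{\tau_t}Z^{(u)}dX \quad \text{for rational } t \leq u.
\end{align}
As \(Y\) has no intervals of constancy, \(t \mapsto \tau_t\) is strictly increasing on \(\bQ_+\), and in particular finite. Similarly, \(X_s\) is the terminal value of a martingale \(L^s\) that is a stochastic integral with respect to \(Y\), and \eqref{eq:stop} gives
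\begin{align}\label{eq:X}
X_{s \wedge \tau_t} = L^s_t, \quad s,t \in \bQ_+.
\end{align}
Suppose that \(\{\tau_t \colon t \in \bQ_+\}\) misses an open subinterval of \(\bR_+\). Choose rational \(s < s'\) in it with \(X_s \neq X_{s'}\). By \eqref{eq:X}, the continuous path \(L^{s'} - L^s\) takes only the values \(0\) and \(X_{s'} - X_s\). But it starts at the first value and converges to the second, which is impossible. Thus \(\tau\) extends a.s.\ to an increasing homeomorphism of \(\bR_+\). It consists of stopping times, so \(A := \tau^{-1}\) is adapted. By Step~2, \(\cF^P_{\tau_t} \subset \cG_u \subset \cF^P_{\tau_u}\) up to null sets for rational \(u > t\). Letting \(u \searrow t\) yields \(\cG^P_t = \cF^P_{\tau_t}\).

By \eqref{eq:Y}, \(Z^{(t)} = Z^{(u)}\1_{[0,\tau_t]}\) for \(t \leq u\). These integrands therefore define a single process \(Z\) that satisfies (ii). Taking brackets in (ii) and in \eqref{eq:X} shows that \(\la Y\ra_A\) and \(\la X\ra_\tau\) are locally absolutely continuous. By uniform ellipticity, so are \(A\) and \(\tau\). Hence \(\dot A > 0\) a.e., and differentiating \(\la Y\ra_A\) gives \eqref{eq:bracket}. In particular, \(Z\) has rank \(d'\) a.e., so that \(d' \leq d\). By symmetry \(d = d'\), and \(Z\) is invertible after a change on a null set.

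Finally, for any pair with (i) and (ii), the process \(Z\1_{[0,\tau_t]}\) is the unique square integrable integrand that represents \(Y_t\). As \(Z \neq 0\), this determines both \(\tau\) and \(Z\).
\end{proof}

\begin{discussion}\label{diss:measurable}
Measurable isomorphisms cannot be expected to preserve more than the dimension. Let \(\Theta,\Theta' \subset \bS^d_{++}\) be constant domains and let \(\beta\colon\Theta \to \Theta'\) be a Borel bijection. Under each \(P \in \cP\), the process
\[
Y = \int_0^\cdot \beta(a_s)^{1/2}a_s^{-1/2}\,dX_s
\]
has covariance \(\beta(a_s)\), and the same formula with \(\beta^{-1}\) recovers \(X\) from \(Y\). Assuming the continuum hypothesis, Nutz \cite{Nutz} showed that such integrals have versions that do not depend on \(P\). Under that hypothesis, which we use nowhere else, the dimension is therefore a complete invariant for measurable isomorphisms. Finer invariants have to come from quasi-continuity.
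\end{discussion}

\section{A local invariant arising from relaxed control rules}\label{sec:local}

By \eqref{eq:bracket}, an isomorphism may distort the length of a covariance matrix through the unknown factor \(\dot A\). We therefore record only the directions into which a covariance can be decomposed. Let \(\Delta := \{p \in \bS^d_+ \colon \tr p = 1\}\). For \(b \in \bS^d_{++}\), let \([b]\) be the point mass at \(b/\tr b\) with weight \(\tr b\). Thus \(\int f\,d[b] = f(b)\) for every function \(f\) that is positively homogeneous (of degree one).

\begin{definition}
For a compact convex set \(\Theta \subset \bS^d_{++}\), a number \(r > 0\) and \(q \in r\Theta\), set
\[
\cD(\Theta;r,q) := \Big\{\int_\Theta [b]\,m(db) \colon m \text{ is a measure on \(\Theta\) with } m(\Theta) = r, \ \int_\Theta b\,m(db) = q\Big\}.
\]
\end{definition}

This is a convex and weakly compact set of measures on \(\Delta\). Its support function arises in a relaxation formula. Let \(f \colon \bS^d_+ \to \bR\) be Lipschitz and positively homogeneous. For \(H \in \bR^{d\times d}\), \(x \in \bR^d\) and \(a \in \Theta(x)\), put
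\[
\hat f(H,x,a) := \max\Big\{\int f(HbH^\top)\,m(db) \colon m \in \fP(\Theta(x)), \ \int b\,m(db) = a\Big\}.
\]

\begin{lemma}\label{lem:relax}
Let \(\xi \colon \Omega \to \bR^d\) be quasi-continuous with \(\cE(|\xi|^4) < \infty\). Suppose that, under every \(Q \in \cP\), we have \(\xi = \int_0^\infty H^Q\,dX\) for a square integrable predictable \(H^Q\). Define
\[
V(Q) := E^Q\Big[\int_0^\infty f\big(H^Q_s a_s (H^Q_s)^\top\big)\,ds\Big].
\]
Then the upper semicontinuous envelope of \(V\) on \(\cP\) is
\begin{align}\label{eq:relax}
\overline V(P) = E^P\Big[\int_0^\infty \hat f(H^P_s,X_s,a_s)\,ds\Big].
\end{align}
\end{lemma}

\begin{proof}
First, assume that \(H^Q = H = \sum_{i<n} h_i\1_{(s_i,s_{i+1}]}\) with bounded continuous \(\cF_{s_i}\)-measurable \(h_i\) that do not depend on \(Q\). Then
\[
F(X,m) := \int_0^\infty\!\!\int_\Lambda f\big(H_s\,\sigma\sigma^\top(X_s,\lambda)H_s^\top\big)\,m_s(d\lambda)\,ds
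\]
is bounded and continuous. Its mean under a strict rule with marginal \(Q\) is \(V(Q)\). Its mean under a relaxed rule with marginal \(P\) is at most the right-hand side of \eqref{eq:relax}. Equality is attained by selecting, measurably in \((H_s,X_s,a_s)\), a measure \(m_s \in \fP(\Lambda)\) that realizes the maximum in \(\hat f\).

If \(Q_n \to P\), lift \(Q_n\) to strict rules and pass to convergent subsequences by (R1). This gives ``\(\leq\)'' in \eqref{eq:relax}. Approximating the maximizing rule by strict ones, as (R2) allows, gives ``\(\geq\)''.

In the general case, fix \(P\) and \(\varepsilon \in (0,1)\). Choose \(H\) as above such that \(\xi^\varepsilon := \int_0^\infty H\,dX\) satisfies \(E^P[|\xi - \xi^\varepsilon|^2] < \varepsilon^2\). The function \(|\xi - \xi^\varepsilon|^2\) belongs to \(\bL\), so this inequality persists for all \(Q\) in a neighborhood of \(P\). For these \(Q\), It\^o's isometry gives
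\[
E^Q\Big[\int_0^\infty |H^Q_s - H_s|^2\,ds\Big] \leq \varepsilon^2/\delta .
\]
Uniformly in \(x\) and \(b \in \Theta(x)\),
\[
|f(H_1bH_1^\top) - f(H_2bH_2^\top)| \leq C|H_1 - H_2|\,(|H_1| + |H_2|),
\]
and the same bound holds for \(\hat f\). By the Cauchy--Schwarz inequality, replacing \(\xi\) by \(\xi^\varepsilon\) changes each side of \eqref{eq:relax} by at most \(C'\varepsilon\), with \(C'\) independent of \(\varepsilon\). The claim follows.
\end{proof}

\begin{theorem}\label{theo:local}
Let \(\Phi\) induce an isomorphism as in Lemma~\ref{lem:point}, let \(P \in \cP\), and let \((A,Z)\) be as in Theorem~\ref{theo:structure}. With \(q_s := Z_sa_sZ_s^\top\), we have \((ds\otimes P)\)-a.e.
\begin{align}\label{eq:local}
\cD\big(Z_s\Theta(X_s)Z_s^\top;\,1,\,q_s\big) = \cD\big(\Theta'(Y_{A_s});\,\dot A_s,\,q_s\big).
\end{align}
\end{theorem}

\begin{proof}
Fix \(f\) as above, times \(t < u\), and a bounded continuous \(\cF'_t\)-measurable function \(g\) on \(\Omega'\). Put \(\xi' := g\,(X'_u - X'_t)\) and \(\xi := \xi'\circ\Phi\). Both satisfy the assumptions of Lemma~\ref{lem:relax} on their respective spaces. Indeed, under \(Q \in \cP\), the integrand of \(\xi\) is \(g(Y)\1_{(\tau_t,\tau_u]}Z\), where \(\tau\) and \(Z\) are those associated with \(Q\).

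Denote the two functionals from Lemma~\ref{lem:relax} by \(V\) and \(V'\). By \eqref{eq:bracket} and the homogeneity of~\(f\),
\[
V(Q) = E^Q\Big[g(Y)^2\int_{\tau_t}^{\tau_u}f(a'_{A_s})\dot A_s\,ds\Big] = E^Q\Big[g(Y)^2\int_t^u f(a'_v)\,dv\Big] = V'(\Phi_*Q).
\]
Since \(\Phi_*\) is a homeomorphism, the envelopes of \(V\) and \(V'\) correspond as well. Let \(\hat f'\) be the analogue of \(\hat f\) for \(\Theta'\), and define, under \(P\),
\[
N_t := \int_0^{\tau_t}\hat f(Z_s,X_s,a_s)\,ds - \int_0^t \hat f'(\operatorname{id},Y_v,a'_v)\,dv .
\]
Lemma~\ref{lem:relax} yields \(E^P[g(Y)^2(N_u - N_t)] = 0\) for all \(t < u\) and all \(g\). The process \(N\) is integrable, continuous and \((\cG^P_t)\)-adapted, so it is a martingale. Being of finite variation, it vanishes. Therefore
\[
\hat f(Z_s,X_s,a_s) = \dot A_s\,\hat f'(\operatorname{id},Y_{A_s},a'_{A_s}) \quad (ds\otimes P)\text{-a.e.}
\]
The two sides are the maxima of \(\int f\,d\nu\) over the two sets in \eqref{eq:local}. We may choose one null set for countably many \(f\) whose restrictions to \(\Delta\) are dense in \(C(\Delta;\bR)\). Compact convex sets with the same support function are equal, which proves \eqref{eq:local}.
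\end{proof}

\section{The classification of \texorpdfstring{\(G\)}{G}-expectation spaces}\label{sec:class}

It remains to understand what a single identity of the form \eqref{eq:local} says about the two domains. Recall projective congruence and the horizon from the introduction.

\begin{definition}
A compact convex set \(\Theta \subset \bS^d_{++}\) is \emph{in general position} if the affine hull of its horizon equals the linear hull of \(\Theta\). It is \emph{flat} if its affine hull does not contain the origin.
\end{definition}

\begin{discussion}\label{diss:geometry}
\begin{enumerate}
\item[(a)] Let \(C(\Theta) := \{(r,rb) \colon r > 0,\, b \in \Theta\}\). The map \eqref{eq:proj} is a bijection from \(\Theta\) to \(\Theta'\) if and only if the linear map
\[
(r,q) \mapsto (cr + \tr[Mq],\, ZqZ^\top)
\]
is a bijection from \(C(\Theta)\) to \(C(\Theta')\). In that case it is injective on \(C(\Theta) - C(\Theta)\), and its inverse has the same form. Hence projective congruence is an equivalence relation.

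\item[(b)] For \(d \geq 2\), the sets in general position are residual for the Hausdorff metric. Let \(n := \dim\bS^d \geq 3\). A point that is the only point of contact of a supporting hyperplane through the origin lies on the horizon. Let \(\mathcal O\) be the class of sets with \(n+1\) affinely independent points of this kind. The strictly convex bodies form a dense \(G_\delta\) (cf.~\cite{Klee}), and each of them has infinitely many such points. Pushing \(n+1\) of these points slightly across their hyperplanes, into affinely independent positions, and taking the convex hull shows that \(\mathcal O\) is dense. Moreover, every strictly convex body close enough to a member of \(\mathcal O\) lies in \(\mathcal O\), since it has nearby points of contact. Thus \(\mathcal O\) is open and dense within the strictly convex bodies.
\end{enumerate}
\end{discussion}

\begin{lemma}\label{lem:geometry}
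Let \(\Theta,\Theta' \subset \bS^d_{++}\) be compact and convex, and suppose that \(\cD(\Theta;1,a) = \cD(\Theta';\rho,a)\) for some \(\rho>0\) and \(a \in \Theta\cap\rho\Theta'\).
\begin{enumerate}
\item[\textup{(i)}] If \(a\) lies in the relative interior of \(\Theta\), then \(\bR_+\Theta \subset \bR_+\Theta'\).
\item[\textup{(ii)}] Let \(\mathbb V\) be the linear hull of \(\Theta\). If \(\Theta' \subset \mathbb V\), and \(a\) is the barycenter of horizon points \(b_0,\dots,b_n\) of \(\Theta\) that form an affine basis of \(\mathbb V\), then \(\Theta\) and \(\Theta'\) are projectively congruent.
\end{enumerate}
\end{lemma}

\begin{proof}
For \(p \in \bS^d_{++}\), the set \(R(p) := \{r > 0 \colon p \in r\Theta\}\) is empty or a compact interval. If \(x_i > 0\) and \(\sum_i x_ip_i = q\), then
\begin{align}\label{eq:finite}
\sum_i x_i[p_i] \in \cD(\Theta;r,q) \quad\Longleftrightarrow\quad r \in \sum_i x_iR(p_i).
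\end{align}
To see this, we may merge terms so that the rays \(\bR_+p_i\) are distinct. If \(r = \sum_i x_ir_i\) with \(r_i \in R(p_i)\), take for \(m\) the sum of the point masses at \(p_i/r_i\) with weights \(x_ir_i\). Conversely, a representing measure \(m\) lives on these rays, and its restriction to the \(i\)-th ray has first moment \(x_ip_i\). By the convexity of \(\Theta\), the mass of this restriction lies in \(x_iR(p_i)\). We use \eqref{eq:finite} also for \(\Theta'\), with intervals \(R'(p)\).

(i). Given \(b \in \Theta\), write \(a = \varepsilon b + (1-\varepsilon)\tilde b\) with \(\tilde b \in \Theta\) and \(\varepsilon \in (0,1)\). Then \(\varepsilon[b] + (1-\varepsilon)[\tilde b]\) belongs to \(\cD(\Theta';\rho,a)\), so \(R'(b)\) is nonempty.

(ii). Let \(y_0,\dots,y_n\) be the barycentric coordinates of the origin, so that \(\sum_i y_i = 1\) and \(\sum_i y_ib_i = 0\). For small \(|\theta|\), the numbers \(x_i(\theta) := \frac{1}{n+1} + \theta y_i\) are positive, and \(\sum_i x_i(\theta)b_i = a\). As \(R(b_i) = \{1\}\), the measure \(\sum_i x_i(\theta)[b_i]\) belongs to \(\cD(\Theta;1,a)\) exactly when \(\theta = 0\). In particular, the intervals \(R'(b_i) = [l_i,u_i]\) are nonempty, and for small \(|\theta|\),
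\[
\sum_i x_i(\theta)\,l_i \leq \rho \leq \sum_i x_i(\theta)\,u_i \quad\Longleftrightarrow\quad \theta = 0.
\]
An affine inequality that holds at zero also holds on at least one side of zero. Hence neither of the two inequalities can be strict at \(\theta = 0\). This forces \(l_i = u_i\) for all \(i\), and then the equivalence forces \(c := \sum_i y_il_i \neq 0\).

Let \(\ell\) be the affine function on \(\mathbb V\) with \(\ell(b_i) = l_i\). Then \(\ell(b) = c + \tr[Mb]\) for some \(M \in \bS^d\), and \(\ell(a) = \rho\). Take \(r \in \bR\) and \(p \in \mathbb V\cap\bS^d_{++}\). The vectors \((1,b_i)\) form a basis of \(\bR\times \mathbb V\). Thus, for small \(\varepsilon > 0\), there are \(x_i > 0\) with
\[
(1,a) = \varepsilon(r,p) + \sum_i x_i(1,b_i), \qquad\text{and hence}\qquad \rho = \varepsilon\big(cr + \tr[Mp]\big) + \sum_i x_il_i .
\]
Applying \eqref{eq:finite} to \(\varepsilon[p] + \sum_i x_i[b_i]\), once for \(\Theta\) and once for \(\Theta'\), we obtain
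\[
r \in R(p) \quad\Longleftrightarrow\quad cr + \tr[Mp] \in R'(p).
\]
Since \(c \neq 0\) and \(\Theta' \subset \mathbb V\), the map \((r,p) \mapsto (cr + \tr[Mp],p)\) is a bijection from \(C(\Theta)\) to \(C(\Theta')\). Discussion~\ref{diss:geometry}~(a) completes the proof.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{theo:main}
Let \(\Theta \subset \bS^d_{++}\) and \(\Theta' \subset \bS^{d'}_{++}\) be compact convex sets with more than one element. Consider the following statements:
\begin{enumerate}
\item[\textup{(i)}] \(d = d'\), and \(\Theta\) and \(\Theta'\) are projectively congruent.
\item[\textup{(ii)}] The spaces \(\bL(\Theta)\) and \(\bL(\Theta')\) are isomorphic.
\item[\textup{(iii)}] \(d = d'\), and \(\bR_+\Theta' = Z(\bR_+\Theta)Z^\top\) for some invertible matrix \(Z\).
\end{enumerate}
Then \textup{(i)} \(\Rightarrow\) \textup{(ii)} \(\Rightarrow\) \textup{(iii)}. If \(\Theta\) is in general position, then \textup{(i)} and \textup{(ii)} are equivalent. If both sets are flat, all three statements are equivalent.
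\end{theorem}

\begin{proof}
(i) \(\Rightarrow\) (ii): With \(Z\) and \(\ell\) as in \eqref{eq:proj}, set
\[
A_s := cs + \tr[M\la X\ra_s] = \int_0^s\ell(a_r)\,dr, \qquad \tau := A^{-1}, \qquad \Phi(X) := ZX_{\tau}.
\]
The clock \(A\) is quasi-continuous and q.s.\ bi-Lipschitz with deterministic constants. Hence \(\Phi\) is quasi-continuous. Under each \(P \in \cP\), the process \(\Phi(X)\) is a martingale with covariance \(a'_t = Za_{\tau_t}Z^\top/\ell(a_{\tau_t}) \in \Theta'\). By Discussion~\ref{diss:geometry}~(a), the inverse congruence is given by \(Z^{-1}\) and an affine function \(\ell'\) with \(\ell'(a'_t) = 1/\ell(a_{\tau_t})\). Thus \(\int_0^t\ell'(a'_v)\,dv = \tau_t\), and the same construction for the inverse congruence inverts \(\Phi\). Now Lemma~\ref{lem:point} applies.

\smallskip
(ii) \(\Rightarrow\) (iii): By Lemma~\ref{lem:point} and Theorem~\ref{theo:structure}, \(d = d'\). Take \(a\) in the relative interior of \(\Theta\), and let \(P\) be the law of Brownian motion with covariance \(a\). Evaluating \eqref{eq:local} at one point \((s,\omega)\) gives an invertible \(Z\) and a number \(\rho > 0\) with
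\begin{align}\label{eq:one}
\cD(Z\Theta Z^\top;1,ZaZ^\top) = \cD(\Theta';\rho,ZaZ^\top).
\end{align}
By Lemma~\ref{lem:geometry}~(i), \(Z(\bR_+\Theta)Z^\top \subset \bR_+\Theta'\). Congruences are isometries for Hilbert's projective metric
\[
d_H(p,q) := \log\frac{\lambda_{\max}(q^{-1}p)}{\lambda_{\min}(q^{-1}p)}
\]
on the rays in \(\bS^d_{++}\). Thus the compact metric space of rays through \(\Theta\) embeds isometrically into that of \(\Theta'\). By symmetry, there is also an isometric embedding in the other direction. An isometry of a compact metric space into itself is onto, so \(Z(\bR_+\Theta)Z^\top = \bR_+\Theta'\).

\smallskip
\emph{General position:} Assume (ii). In the previous step, let \(a\) be the barycenter of horizon points that form an affine basis of the linear hull of \(\Theta\). The map \(b \mapsto ZbZ^\top\) preserves horizons, and we have just seen that \(Z\Theta Z^\top\) and \(\Theta'\) have the same linear hull. Hence \eqref{eq:one} and Lemma~\ref{lem:geometry}~(ii) give (i).

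\smallskip
\emph{Flat sets:} Assume (iii), and choose \(M'\) with \(\tr[M'b'] = 1\) on \(\Theta'\). Each ray meets a flat set at most once. Therefore \eqref{eq:proj} with \(\ell(b) := \tr[M'ZbZ^\top]\) is a bijection from \(\Theta\) to \(\Theta'\).
\end{proof}

\begin{corollary}\label{cor:examples}
Let \(0 < \underline a < \overline a\) and \(-1 < \varrho_- < \varrho_+ < 1\).
\begin{enumerate}
\item[\textup{(i)}] For \(d = 1\), all spaces \(\bL([\underline a,\overline a])\) are isomorphic.
\item[\textup{(ii)}] Among the Pucci domains \(\{b \in \bS^d \colon \underline a\operatorname{id} \leq b \leq \overline a\operatorname{id}\}\) with \(d \geq 2\), the pair \((d,\overline a/\underline a)\) is a complete isomorphism invariant.
\item[\textup{(iii)}] Among the domains \(\big\{\big(\begin{smallmatrix}1&\varrho\\ \varrho&1\end{smallmatrix}\big) \colon \varrho_- \leq \varrho \leq \varrho_+\big\}\), the number \(\operatorname{artanh}\varrho_+ - \operatorname{artanh}\varrho_-\) is a complete isomorphism invariant.
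\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take \(Z = 1\) and the affine function with \(\ell(\underline a) = \underline a/\underline a'\) and \(\ell(\overline a) = \overline a/\overline a'\). By Theorem~\ref{theo:main}, the dimension and the \(d_H\)-diameter of \(\Theta\) are invariants. In (ii), the diameter is \(2\log(\overline a/\underline a)\), and domains with the same dimension and ratio are multiples of each other. In (iii), the domains are flat. After a rotation, their cones are generated by the matrices \(\operatorname{diag}(e^{2z},1)\) with \(\operatorname{artanh}\varrho_- \leq z \leq \operatorname{artanh}\varrho_+\). The diameter is twice the length of this interval, and diagonal congruences translate the interval.
\end{proof}

\section{Recovering the state process}\label{sec:state}

Theorem~\ref{theo:local} is local in time, so it also applies to the state-dependent equation
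\[
\partial_tu(t,x) + \max_{b \in \Theta(x)}\tfrac12\tr[b\,\nabla^2u(t,x)] = 0.
\]
Here the projective shape of \(\Theta(x)\) acts as a label for the state \(x\), and no isomorphism can change it.

\begin{theorem}\label{theo:state}
Suppose that all sets \(\Theta(x)\) and \(\Theta'(y)\) have nonempty interior and that all \(\Theta(x)\) are in general position. Let \(\Phi\) induce an isomorphism. Then, for every \(P \in \cP\), \(P\)-a.s.
\[
\Theta(X_s) \text{ and } \Theta'(Y_{A_s}) \text{ are projectively congruent for all } s \geq 0.
\]
If no two of the sets \(\Theta'(y)\), \(y \in \bR^d\), are projectively congruent, then there is a Borel map \(\psi \colon \bR^d \to \bR^d\), depending neither on \(\Phi\) nor on \(P\), such that \(P\)-a.s.\ \(Y_{A_s} = \psi(X_s)\) for all \(s\geq 0\).
\end{theorem}

\begin{proof}
Let \(\mathsf R\) be the set of pairs \((x,y)\) for which \(\Theta(x)\) and \(\Theta'(y)\) are projectively congruent.

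\emph{Step 1: \(\mathsf R\) is closed.} Let \((x_k,y_k) \to (x,y)\), with congruences \((Z_k,\ell_k)\) normalized by \(|Z_k| = 1\). Taking traces in \eqref{eq:proj} and using Condition~\ref{cond}, we see that \(\ell_k\) is bounded and bounded away from zero on \(\Theta(x_k)\), uniformly in \(k\). Consequently, \(Z_k^{-1}\) is bounded as well. The domains converge in the Hausdorff metric, so the sets \(\Theta(x_k)\) eventually contain a common ball. Hence \((Z_k,\ell_k)\) converges along a subsequence to some \((Z,\ell)\), and the corresponding map \eqref{eq:proj} sends \(\Theta(x)\) onto \(\Theta'(y)\). As \(\Theta'(y)\) does not lie in a hyperplane, \(\ell(0) \neq 0\), which makes this map injective.

\emph{Step 2: A suitable control.} A point \(b \in \Theta(x)\) is on the horizon if and only if \(rb \notin \Theta(x)\) for all rational \(r \neq 1\). This is a Borel condition on \((x,b)\). By measurable selection, there is a Borel map \(x \mapsto a^\circ(x) \in \Theta(x)\) such that, for Lebesgue-a.e.\ \(x\), the matrix \(a^\circ(x)\) is the barycenter of an affine basis of \(\bS^d\) made of horizon points. Since \(a^\circ\) is bounded and uniformly elliptic, Krylov's results \cite{Krylov73,Krylov} provide a measurable family \((P_x)\) of weak solutions to \(dX = a^\circ(X)^{1/2}dW\), and these solutions spend zero time in Lebesgue null sets.

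\emph{Step 3: Conclusion.} Fix \(P \in \cP\) and \(r \geq 0\). Let \(P^r \in \cP\) agree with \(P\) on \(\cF_r\) and continue with \(P_{X_r}\). Take \((A,Z)\) from Theorem~\ref{theo:structure} for \(Q := (P + P^r)/2\). By uniqueness, this pair also serves for \(P\) and for \(P^r\). Theorem~\ref{theo:local} and Lemma~\ref{lem:geometry}~(ii) show that, \(P^r\)-a.s., \((X_s,Y_{A_s}) \in \mathsf R\) for a.e.\ \(s > r\). By Step~1, this extends to \(s = r\). Since \(Y_{A_r} = \int_0^rZ\,dX\) agrees \(Q\)-a.s.\ with an \(\cF_r\)-measurable variable, the same holds \(P\)-a.s. Taking rational \(r\) and using Step~1 again proves the first claim.

Under the additional hypothesis, the closed set \(\mathsf R\) is the graph of a function. This function is Borel and has a \(\sigma\)-compact domain. Any Borel extension \(\psi\) has the required property.
\end{proof}

\section{Connection to Related Concepts}\label{sec:related}

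The results of \cite{CK} identify an expectation from its finite-dimensional distributions or, in the Markovian case, from its semigroup and its generator. They start from a distinguished process. Theorems~\ref{theo:structure}, \ref{theo:main} and \ref{theo:state} show that under volatility uncertainty this process need not be specified, since the expectation restricts which processes can generate the space. In the linear theory, statements of this type require the dynamics to be part of the data. An example is Arendt's theorem \cite{Arendt} that a regular domain is determined by its heat semigroup up to order isomorphism.

There is also a parallel with ergodic theory. By the theorem of Sinai \cite{Sinai}, Bernoulli shifts of equal entropy are factors of each other, and Ornstein \cite{Ornstein} showed that they are in fact isomorphic. For \(G\)-expectation spaces, Theorem~\ref{theo:universal} is an analogue of the first statement, while Corollary~\ref{cor:examples} shows that the analogue of the second fails.

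Sublinear expectations on path space are studied both on quasi-continuous functions, as in \cite{DHP,Peng}, and on measurable or upper semianalytic functions, as in \cite{CK}. On a fixed path space, \cite[Theorem~2.12]{CK} shows that the two versions determine each other. Discussion~\ref{diss:measurable} and Theorem~\ref{theo:main} indicate that they are quite different as abstract objects: the shape of the domain of uncertainty is stored in the quasi-continuous one.

Finally, the classification does not cover every pair of domains. If neither set is in general position, and they are not both flat, Theorem~\ref{theo:main} gives a necessary and a sufficient condition which need not coincide. The simplest open case compares a flat set \(\Theta\) with its radial thickening \(\{rb \colon 1 \leq r \leq 2,\, b \in \Theta\}\). We do not know whether \eqref{eq:main} holds for such pairs.

\appendix

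\section{On projections that are compatible with overlapping \texorpdfstring{\(\sigma\)}{sigma}-fields}\label{app}

Fix a complete probability space with measure \(Q\). All \(\sigma\)-fields and identities are understood up to null sets. For a \(\sigma\)-field \(\cA\), put
\[
\cA^\perp := \{N \in L^2(Q) \colon E^Q[N\mid\cA] = 0\}.
\]
For a second \(\sigma\)-field \(\cB\), let \(U(\cB\mid\cA) \in \cA\) be the essential union of the events \(\{0 < Q(B\mid\cA) < 1\}\), \(B \in \cB\). It has the following properties.
\begin{enumerate}
\item[(U1)] It is the smallest \(U \in \cA\) such that \(B\setminus U \in \cA\) for all \(B \in \cB\). In particular, it increases with \(\cB\) and decreases with \(\cA\).
\item[(U2)] There is an \(N \in L^2(\cA\vee\cB)\cap\cA^\perp\) with \(\{N \neq 0\} = U(\cB\mid\cA)\).
\end{enumerate}
Property (U1) is immediate from the definition. For (U2), write \(U(\cB\mid\cA)\) as a countable disjoint union of sets \(U_k \in \cA\) on which \(0 < Q(B_k\mid\cA) < 1\) for some \(B_k \in \cB\), and take \(N := \sum_k\1_{U_k}(\1_{B_k} - Q(B_k\mid\cA))\).

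Let \(I \subset L^2(Q)\) be a closed subspace with orthogonal projection \(\Pi\). We say that \(\cA\) \emph{splits} \(I\) if
\[
I = \big(I\cap L^2(\cA)\big) \oplus \big(I\cap\cA^\perp\big)
\]
and the second summand is stable under multiplication by bounded \(\cA\)-measurable functions. Since multiplication operators are self-adjoint, \(\Pi\) then maps \(\cA^\perp\) into itself and commutes on \(\cA^\perp\) with these multiplications.

\begin{lemma}\label{lem:overlap}
Suppose that \(\cG\), \(\cH_1\) and \(\cH_2\) split \(I\), and that \(\cH_1 \subset \cH_2\). Then there is a random variable \(\gamma\) such that, for every \(N \in L^2(\cH_2)\cap\cH_1^\perp\),
\[
\Pi N = \gamma N \quad\text{on } B := U(\cH_1\mid\cG)\cap U(\cG\mid\cH_2).
\]
\end{lemma}

\begin{proof}
Let \(\cH \in \{\cH_1,\cH_2\}\), and let \(g\) and \(h\) be bounded and measurable for \(\cG\) and \(\cH\), respectively. If \(\xi \in (\cG\vee\cH)^\perp\), then \(\xi \in \cG^\perp\) and \(g\xi \in \cH^\perp\). Hence \(g\,\Pi\xi = \Pi(g\xi) \in \cH^\perp\), which gives \(E^Q[gh\,\Pi\xi] = 0\). So \(\Pi\) leaves \((\cG\vee\cH)^\perp\) invariant, and therefore also \(L^2(\cG\vee\cH)\).

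For \(M \in \cG^\perp\) and \(N \in \cH^\perp\), we have
\[
E^Q[gh\,(\Pi M)N] = E^Q[\Pi(gM)\,hN] = E^Q[gM\,\Pi(hN)] = E^Q[gh\,M\,\Pi N].
\]
As \(g\) and \(h\) are arbitrary, this yields the pointwise identity
\begin{align}\label{eq:cross}
(\Pi M)\,N = M\,(\Pi N) \quad\text{for } M \in L^2(\cG\vee\cH)\cap\cG^\perp, \ N \in L^2(\cG\vee\cH)\cap\cH^\perp.
\end{align}

By (U2), there are \(M_0 \in L^2(\cG\vee\cH_1)\cap\cG^\perp\) and \(N_0 \in L^2(\cG\vee\cH_2)\cap\cH_2^\perp\) that vanish nowhere on \(B\). Put \(\gamma := \Pi M_0/M_0\) on \(B\). By \eqref{eq:cross} with \(M = M_0\), we have \(\Pi N = \gamma N\) on \(B\) for all \(N \in L^2(\cG\vee\cH_i)\cap\cH_i^\perp\) and \(i = 1,2\). In particular, this holds for \(N_0\). By \eqref{eq:cross} with \(N = N_0\), it follows that \(\Pi M = \gamma M\) on \(B\) for all \(M \in L^2(\cG\vee\cH_2)\cap\cG^\perp\).

Finally, let \(N \in L^2(\cH_2)\cap\cH_1^\perp\) and set \(N_1 := E^Q[N\mid\cG\vee\cH_1]\). Then \(N_1 \in L^2(\cG\vee\cH_1)\cap\cH_1^\perp\) and \(N - N_1 \in L^2(\cG\vee\cH_2)\cap\cG^\perp\). On \(B\), the projection multiplies both parts by \(\gamma\), and the claim follows.
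\end{proof}

\begin{thebibliography}{99}

\bibitem{Arendt} W.~Arendt. Does diffusion determine the body? \emph{J. Reine Angew. Math.}, 550:97--123, 2002.

\bibitem{BDM} E.~Berton, A.~Doldi, and M.~Maggis. On conditioning and consistency for nonlinear functionals. arXiv:2401.09054, 2024.

\bibitem{BD} D.~Blackwell and L.~E. Dubins. An extension of Skorohod's almost sure representation theorem. \emph{Proc. Amer. Math. Soc.}, 89:691--692, 1983.

\bibitem{Cohen} S.~N. Cohen. What risk measures are time consistent for all filtrations? arXiv:1007.0610, 2010.

\bibitem{CK} D.~Criens and M.~Kupper. Representation theorems for convex expectations and semigroups on path space. arXiv:2503.10572, 2025.

\bibitem{DV} M.~H.~A. Davis and P.~Varaiya. The multiplicity of an increasing family of \(\sigma\)-fields. \emph{Ann. Probab.}, 2:958--963, 1974.

\bibitem{DHP} L.~Denis, M.~Hu, and S.~Peng. Function spaces and capacity related to a sublinear expectation: application to \(G\)-Brownian motion paths. \emph{Potential Anal.}, 34:139--161, 2011.

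\bibitem{EKNJ} N.~El~Karoui, D.~Nguyen, and M.~Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \emph{Stochastics}, 20:169--219, 1987.

\bibitem{EKT} N.~El~Karoui and X.~Tan. Capacities, measurable selection and dynamic programming. Part II: Application in stochastic control problems. arXiv:1310.3364, 2013.

\bibitem{Gorman} W.~M. Gorman. The structure of utility functions. \emph{Rev. Econ. Stud.}, 35:367--390, 1968.

\bibitem{HuLi} M.~Hu and X.~Li. Independence under the \(G\)-expectation framework. \emph{J. Theoret. Probab.}, 27:1011--1020, 2014.

\bibitem{JY} J.~Jacod and M.~Yor. \'Etude des solutions extr\'emales et repr\'esentation int\'egrale des solutions pour certains probl\`emes de martingales. \emph{Z. Wahrsch. Verw. Gebiete}, 38:83--125, 1977.

\bibitem{Klee} V.~Klee. Some new results on smoothness and rotundity in normed linear spaces. \emph{Math. Ann.}, 139:51--63, 1959.

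\bibitem{Krylov73} N.~V. Krylov. On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes. \emph{Math. USSR Izv.}, 7:691--709, 1973.

\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{Nutz} M.~Nutz. Pathwise construction of stochastic integrals. \emph{Electron. Commun. Probab.}, 17(24):1--7, 2012.

\bibitem{Ornstein} D.~Ornstein. Bernoulli shifts with the same entropy are isomorphic. \emph{Adv. Math.}, 4:337--352, 1970.

\bibitem{PCP1} J.~Park, D.~Criens, and H.~Park. Valuation reveals uncertainty. arXiv:2606.29572, 2026.

\bibitem{PCP2} J.~Park, D.~Criens, and H.~Park. Sublinear Markov semigroups beyond uniqueness. arXiv:2609.37881, 2026.

\bibitem{Peng} S.~Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem{Rokhlin} V.~A. Rokhlin. On the fundamental ideas of measure theory. \emph{Mat. Sbornik}, 25(67):107--150, 1949.

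\bibitem{Sinai} Ya.~G. Sinai. On a weak isomorphism of transformations with invariant measure. \emph{Mat. Sbornik}, 63(105):23--42, 1964.

\bibitem{STZ} H.~M. Soner, N.~Touzi, and J.~Zhang. Martingale representation theorem for the \(G\)-expectation. \emph{Stochastic Process. Appl.}, 121:265--287, 2011.

\bibitem{Song} Y.~Song. Uniqueness of the representation for \(G\)-martingales with finite variation. \emph{Electron. J. Probab.}, 17(24):1--15, 2012.

\bibitem{XZ} J.~Xu and B.~Zhang. Martingale characterization of \(G\)-Brownian motion. \emph{Stochastic Process. Appl.}, 119:232--248, 2009.

\bibitem{Yor} M.~Yor. Sous-espaces denses dans \(L^1\) ou \(H^1\) et repr\'esentation des martingales. In \emph{S\'eminaire de Probabilit\'es XII}, Lecture Notes in Math.\ 649, pages 265--309. Springer, 1978.

\end{thebibliography}

\end{document}
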